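\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand\R{\mathbb R}
\newcommand\C{\mathbb C}
\newcommand\M{\mathcal M}
\newcommand\Ret{\mathcal R}
\newcommand\Lift{\mathcal L}
\newcommand\Hor{\mathcal H}
\newcommand\Slow{\mathcal N}
\newcommand\Har{\mathcal D}
\newcommand\Gal{\mathcal G}
\newcommand\Ham{\mathsf H}
\newcommand\St{\mathrm{St}}
\newcommand\Tan{\mathrm T}
\newcommand\Un{\mathrm U}
\newcommand\Drm{\mathrm D}
\newcommand\iu{\mathrm i}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\skw}{skew}
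\DeclareMathOperator{\re}{Re}

\title[Gauge locking in Riemannian multilevel optimization]{Gauge Locking in Riemannian Multilevel Optimization with Application to Kohn--Sham Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Riemannian multilevel method of Elshiaty, Petra, P\"uschel, Stykel and Vanmaele computes Kohn--Sham ground states by approximately minimizing a coarse model on a complex Stiefel manifold. We show that, for every unitarily invariant energy, this model is a Lagrangian whose multiplier is the gauge variable. Unless its correction term vanishes, it has no local minimizer. Under spectral and transversality assumptions, we deduce a local lower bound on the number of iterations. It covers every coarse solver stopped by a small relative residual tolerance and every Armijo line search whose gradient step sizes stay in a fixed interval. We construct plane-wave models with a Hartree term, a nonlocal pseudopotential and arbitrarily large condition number~$\kappa$ on which the method needs $\Omega(\kappa\log(1/\varepsilon))$ iterations from an open cone of small initial errors, as does single-level gradient descent. A gauge-invariant coarse model on the same two levels, solved exactly, needs $O(\log(\kappa/\varepsilon))$ iterations.
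\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the multilevel solution of
\begin{equation}\label{eq:min}
\min_{\Phi\in\St(m,n)} f(\Phi),\qquad
\St(m,n)=\big\{\Phi\in\C^{n\times m} : \Phi^*\Phi=I\big\},\qquad 1\le m<n,
\end{equation}
where $f$ is smooth and \emph{gauge invariant}, that is, $f(\Phi U)=f(\Phi)$ for all $U$ in the unitary group~$\Un(m)$. The main example is the discrete Kohn--Sham energy, which depends only on the space spanned by the $m$ orbitals.

Elshiaty, Petra, P\"uschel, Stykel and Vanmaele~\cite{EPPSV} accelerate Riemannian gradient descent for~\eqref{eq:min} by corrections computed from a coarse model. They prove that a correction is a descent direction if the coarse objective is retraction-convex, and that the gradients of the iterates tend to zero. They leave open whether the method inherits the asymptotic rate of the single-level iteration~\cite[Sect.~6.4]{EPPSV}.

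Multigrid theory suggests that much more should be true. If the coarse level contains all slowly converging modes, and the coarse problem is solved accurately, the rate should not depend on the condition number. We show that the construction used for~\eqref{eq:min} in~\cite{EPPSV} admits no such theorem. Its correction term breaks the gauge symmetry, and the gauge variable then acts as a Lagrange multiplier for up to $m^2$ spurious constraints. An accurate coarse solver enforces these constraints, however small the discretization error is, and may thereby remove the slow modes from the correction. By analogy with locking in finite element methods, we call this effect \emph{gauge locking}.

\subsection{Related work}

The coarse model goes back to Nash~\cite{Nash}, and its line-search analysis to Wen and Goldfarb~\cite{WG}. Riemannian versions were developed in~\cite{SV,MPZ,EPPSV}. Linear rates are known for strongly convex Euclidean problems~\cite{HKP,VEP}. On manifolds, Porcelli, Riccietti and Sutti~\cite{PRS} recently proved that a multilevel method with a regularized coarse model retains the single-level complexity $O(\varepsilon^{-2})$. These results bound the number of iterations from above. We are not aware of an earlier lower bound caused by a symmetry of the objective.

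Rotations among eigenvectors are an old concern in multigrid. The closest work is that of Costiner and Ta'asan~\cite{CT}, who use backrotations to control them on the coarse levels of eigenvalue solvers. Rayleigh quotient multigrid~\cite{HTPN} works with the fine-level functional throughout and needs no separate coarse objective. In single-level optimization, it is standard to remove the gauge by passing to the Grassmann manifold~\cite{EAS,SRNB}.

Several of our ingredients are known. Curved sets of minimizers obstruct Euclidean convexity~\cite{LZB}, and the inertia of saddle-point matrices is classical~\cite{BGL}. Bounding the length of a step by the decrease it produces is a standard device in convergence proofs~\cite{ABS}; here it yields a lower bound. The retraction in Section~\ref{sec:repair} is a polar variant of the quasi-geodesics in~\cite{KMSB,BZ}.

\subsection{Contribution and organization}

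Our results are the following.
\begin{enumerate}[leftmargin=2em,itemsep=0.2em]
\item \textit{Absence of minimizers.} For every gauge-invariant coarse objective, the polar coarse model of~\cite[Sect.~6.1]{EPPSV} has no local minimizer unless its correction term is zero. The convexity assumption of~\cite[Prop.~3.3]{EPPSV} holds on an open set only if the objective is constant there; see Theorem~\ref{thm:saddle}.
\item \textit{Other metrics.} For no Riemannian metric does a second-order retraction remove the negative curvature for all gauge-invariant objectives; see Proposition~\ref{prop:metric}.
\item \textit{Lower bound.} Under Assumptions~\textbf{B1}--\textbf{B4} below, residual-based coarse solves and bounded gradient step sizes, the local iteration count on a cone of initial errors is at least of order $\kappa(1+\tau/t)^{-2}\log(1/\varepsilon)$, provided $\kappa(1+\tau/t)^{-2}$ is large. Here, $\tau$ is the relative coarse tolerance and $t$ is the truncation error of the ground state. For $\tau\le t$, the asymptotic convergence factor is $1-\Theta(1/\kappa)$; see Theorem~\ref{thm:lower}.
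\item \textit{Separation.} We construct Kohn--Sham models without exchange-correlation term for which this lower bound applies, while a gauge-invariant coarse model gives a local rate independent of~$\kappa$. One family has a single orbital and allows a fixed tolerance, including the value $10^{-2}$ of~\cite{EPPSV}. The other has any number of orbitals and requires $\tau\le t$ and $t\kappa$ small; see Theorems~\ref{thm:upper}, \ref{thm:ex1} and~\ref{thm:ex2}.
\end{enumerate}

Section~\ref{sec:prelim} fixes the geometry and the algorithm. The coarse model is analyzed in Section~\ref{sec:model}, and the lower bound is proved in Section~\ref{sec:lower}. Section~\ref{sec:repair} treats the gauge-invariant model, Section~\ref{sec:appl} contains the examples, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Matrix spaces are regarded as real Euclidean spaces with $\langle U,V\rangle=\re\trace(U^*V)$ and norm~$\|\cdot\|$. Gradients and adjoints refer to this inner product unless stated otherwise. We write $\|\cdot\|_2$ for operator norms and $\skw(X)=(X-X^*)/2$.

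\subsection{Polar retraction and gauge coordinates}

A tangent vector at $\Psi\in\St(m,n)$ splits orthogonally as $V=\Psi\Omega+K$ with $\Omega^*=-\Omega$ and $\Psi^*K=0$. We call $\Psi\Omega$ its \emph{vertical} and $K$ its \emph{horizontal} part. Gauge-invariant functions have horizontal gradients. The polar retraction and its lifting map are
\[
\Ret_\Psi(V)=(\Psi+V)(I+V^*V)^{-1/2},\qquad \Lift_\Psi(Z)=ZY_Z-\Psi,
\]
where $(\Psi^*Z)Y_Z+Y_Z(\Psi^*Z)^*=2I$. By Lyapunov's theorem, $\Ret_\Psi$ is a diffeomorphism from the tangent space onto the open set $\mathcal U_\Psi$ of all $Z$ for which the eigenvalues of $\Psi^*Z$ have positive real part, and $\Lift_\Psi$ is its inverse.

The horizontal vector $b_\Psi(Z)=Z(\Psi^*Z)^{-1}-\Psi$ depends only on the column space of $Z$, which is also that of $\Ret_\Psi(b_\Psi(Z))$. Direct substitution gives
\begin{equation}\label{eq:chart}
b_\Psi\big(\Ret_\Psi(\Psi\Omega+K)\big)=K(I+\Omega)^{-1}.
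\end{equation}
Let $f$ be gauge invariant, and let $F$ be the restriction of $f\circ\Ret_\Psi$ to horizontal vectors. Then $f=F\circ b_\Psi$ on $\mathcal U_\Psi$. Expanding~\eqref{eq:chart} and using $\langle G,K\Omega\rangle=-\langle G\Omega,K\rangle$, we find
\begin{equation}\label{eq:hess}
\Drm^2(f\circ\Ret_\Psi)(0)[V,V]=\Drm^2F(0)[K,K]+2\langle G\Omega,K\rangle,\qquad G=\grad f(\Psi).
\end{equation}

\subsection{The two-level method}\label{ssec:method}

Let $\M_H=\St(m,n_H)$ and $\M_h=\St(m,n_h)$ with $m<n_H<n_h$, and let $f_H$ and $f_h$ be smooth gauge-invariant objectives on them. We identify coarse matrices with fine ones by zero padding and denote truncation by $I_h^H$. The point restriction and vector prolongation of~\cite[Sect.~6.1]{EPPSV} are
\[
\Psi=r(\Phi)=(I_h^H\Phi)S_\Phi^{-1},\qquad PV=VS_\Phi,\qquad
S_\Phi=\big((I_h^H\Phi)^*I_h^H\Phi\big)^{1/2},
\]
defined whenever $S_\Phi$ is invertible. The vector restriction is the adjoint $P^*$ of $P\colon\Tan_\Psi\M_H\to\Tan_\Phi\M_h$. With $g=\grad f_h(\Phi)$, the coarse model at $\Phi$ is
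\begin{equation}\label{eq:model}
q(Z)=f_H(Z)-\langle w,\Lift_\Psi(Z)\rangle,\qquad w=\grad f_H(\Psi)-P^*g.
\end{equation}

The method~\cite[Alg.~1]{EPPSV} generates iterates $\Phi_{k+1}=\Ret_{\Phi_k}(\alpha_kd_k)$. A coarse correction is attempted at $\Phi=\Phi_k$ if the previous step was not a coarse correction and
\begin{equation}\label{eq:trigger}
\|P^*g\|\ge\max(\eta\|g\|,\mu),\qquad \eta\in(0,1),\quad \mu\ge0.
\end{equation}
We allow $\mu=0$, since for $\mu>0$ the coarse level is eventually switched off and the asymptotic rate is inherited trivially. Given a tolerance $\tau\ge0$ and a radius $\delta_0\in(0,\infty]$, we call $Z\in\mathcal U_\Psi$ \emph{admissible} if
\begin{equation}\label{eq:adm}
q(Z)<q(\Psi),\qquad \|\grad q(Z)\|\le\tau\|g\|,\qquad \|\Lift_\Psi(Z)\|<\delta_0 .
\end{equation}
Apart from an absolute floor, the residual test is the stopping rule of the Kohn--Sham experiments in~\cite{EPPSV}, where $\tau=10^{-2}$ and $\eta=0.4$. A \emph{coarse correction step} uses $d_k=P\Lift_\Psi(Z)$ for \emph{any} admissible $Z$ that gives a descent direction. If no correction is attempted, or the coarse solver returns no such point, a \emph{gradient step} with $d_k=-g$ is taken. All steps satisfy the Armijo condition
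\begin{equation}\label{eq:armijo}
f_h(\Phi_{k+1})-f_h(\Phi_k)\le c_1\alpha_k\langle \grad f_h(\Phi_k),d_k\rangle,\qquad c_1\in(0,1),
\end{equation}
and gradient steps also satisfy $0<\alpha_{\min}\le\alpha_k\le\alpha_{\max}$. These requirements follow from the Lipschitz, Wolfe and step size assumptions A3--A5 of~\cite{EPPSV}, with $\alpha_{\min}=(1-c_2)/L_{f_h}$ in the notation used there. The step size of a coarse correction may be arbitrarily large.

\section{Riemannian coarse model under gauge symmetry}\label{sec:model}

In the coordinates~\eqref{eq:chart}, the objective does not depend on $\Omega$, while the correction term is affine in it. This determines the structure of the coarse model.

\begin{thm}[Saddle-point structure]\label{thm:saddle}
Let $f_H$ be smooth and gauge invariant. Let $w=\Psi\Xi+W$ be any tangent vector at $\Psi\in\M_H$, with horizontal part $W$, and let $q=f_H-\langle w,\Lift_\Psi(\cdot)\rangle$. In the coordinates $Z=\Ret_\Psi(\Psi\Omega+B(I+\Omega))$ on $\mathcal U_\Psi$, with $B$ horizontal,
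\begin{equation}\label{eq:lagr}
q(Z)=F(B)-\langle W,B\rangle-\big\langle\skw(B^*W)+\Xi,\,\Omega\big\rangle,\qquad F(B)=f_H(\Ret_\Psi(B)).
\end{equation}
Moreover, the following statements hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item If $w\ne0$, then $q$ is unbounded below and has no local minimizer in $\mathcal U_\Psi$. At every critical point, its Hessian has at least $m^2-(m-\rank W)^2\ge1$ negative eigenvalues.
\item If $f_H$ is $\Ret$-convex on an open $\Ret$-convex set, then it is constant on this set.
\end{enumerate}
\end{thm}

\begin{proof}
By~\eqref{eq:chart}, $f_H(Z)=F(B)$. The correction term equals $\langle\Xi,\Omega\rangle+\langle W,B\rangle+\langle B^*W,\Omega\rangle$, which proves~\eqref{eq:lagr}.

The adjoint of $B\mapsto\skw(B^*W)$ is $\Omega\mapsto-W\Omega$. The kernel of the latter map consists of the skew-Hermitian matrices with range in $\ker W$ and has real dimension $(m-\rank W)^2$. In particular, both maps are nonzero if $W\ne0$. Hence, for $w\neq 0$, the coefficient of $\Omega$ in~\eqref{eq:lagr} is nonzero for some $B$, and $q$ is unbounded below.

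At a critical point this coefficient vanishes, so $w\ne0$ forces $W\ne0$. The second derivative of~\eqref{eq:lagr} in the direction $(\dot B,\dot\Omega)=(-sW\dot\Omega,\dot\Omega)$ is
\[
\Drm^2F(B)[\dot B,\dot B]+2\langle W\dot\Omega,\dot B\rangle
\le\big(s^2\|\Drm^2F(B)\|_2-2s\big)\|W\dot\Omega\|^2 .
\]
For small $s>0$, this form is negative definite as $\dot\Omega$ ranges over a complement of the kernel. This proves~(i).

If $f_H$ is $\Ret$-convex on an open set containing $\Psi$, then $s\mapsto f_H(\Ret_\Psi(sV))$ is convex on $[0,1]$ for all small $V$. Thus the form~\eqref{eq:hess} is positive semidefinite. The choice $\Omega=\iu I$, $K=-s\,\iu G$ with small $s>0$ shows that $G=0$. Since $\Ret$-convex sets are connected, (ii) follows.
\end{proof}

Formula~\eqref{eq:lagr} identifies $q$ as the Lagrangian of the problem
\[
\min_B\;F(B)-\langle W,B\rangle\qquad\text{subject to}\quad\skw(B^*W)=-\Xi .
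\]
The constraint has no counterpart on the fine level. For $\Xi=0$, it is unchanged when $W$ is scaled, so it persists as the coarse level becomes more accurate.

Theorem~\ref{thm:saddle} holds for all metrics and vector transfer operators, since these only affect~$w$. At a fine minimizer, $w$ vanishes only if the restricted minimizer is exactly a critical point of $f_H$. One might hope to restore convexity by choosing another metric together with its exponential map. The next proposition excludes this as a general remedy.

\begin{prop}[Second-order retractions]\label{prop:metric}
Equip $\M_H$ with any Riemannian metric, and let $\widetilde\Ret$ be a second-order retraction for this metric. Then there are a point $\Psi$ and a nonempty open cone $\Gamma$ of horizontal vectors at $\Psi$ with the following property. For every smooth gauge-invariant $f_H$ whose Frobenius gradient at $\Psi$ lies in $\Gamma$, the Hessian of $f_H\circ\widetilde\Ret_\Psi$ at $0$ has a negative eigenvalue.
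\end{prop}

\begin{proof}
Let $\beta_\Psi=\Drm^2(b_\Psi\circ\widetilde\Ret_\Psi)(0)$. By the chain rule, the Hessian in question is the form $\Drm^2F(0)[K,K]+\langle G,\beta_\Psi(V,V)\rangle$, with $F$, $G$ and $K$ as in~\eqref{eq:hess}. If $\beta_\Psi(U,U)\ne0$ for a vertical~$U$, the form is negative at $U$ for all $G$ in an open half-space. If $\beta_\Psi(U,U)=0$ but $\beta_\Psi(U,V)\ne0$ for some~$V$, then for $G$ outside a hyperplane the form vanishes at $U$ although $U$ is not in its kernel. It is then indefinite.

It remains to exclude that $\beta_\Psi(U,V)=0$ for all $\Psi$, all vertical $U$ and all $V$. Since the retraction is of second order, $\beta_\Psi$ is the Riemannian Hessian of the vector-valued function $b_\Psi$ at $\Psi$. For a vertical vector field $U$, we have $\Drm b_\Psi[U]=0$ near $\Psi$, and hence $\beta_\Psi(U,V)=-\Drm b_\Psi(\Psi)[\nabla_VU]$. So $\nabla_VU$ would always be vertical, that is, the vertical distribution would be parallel. By de Rham's theorem~\cite[Ch.~IV, Sect.~6]{KN}, a complete simply connected Riemannian manifold with a parallel distribution is the product of a leaf of this distribution and a leaf of its orthogonal complement. The manifold $\M_H$ is compact and simply connected, whereas the leaf $\Un(m)$ is not simply connected. This is a contradiction.
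\end{proof}

\section{Convergence analysis}\label{sec:lower}

A saddle point of the coarse model could still give a useful correction. We now show that it need not, even in the most favorable situation for a two-level method, in which the coarse level represents all slow modes exactly.

\subsection{Assumptions}

Let $\Phi_*$ be a global minimizer of $f_h$ in the domain of $r$, and put
\[
\Psi_*=r(\Phi_*),\qquad S=S_{\Phi_*},\qquad T=\Phi_*-I_h^H\Phi_*,\qquad W_*=\grad f_H(\Psi_*).
\]
Thus $T$ is the truncation error, $S^2+T^*T=I$, and $W_*$ is the value of $w$ at $\Phi_*$. Let $\Hor$ be the fine horizontal space at $\Phi_*$ and $\Hor_H$ the coarse horizontal space at $\Psi_*$. Then $\Hor_H\subset\Hor$. We denote by $A$ the Hessian at $0$ of $f_h\circ\Ret_{\Phi_*}$ on $\Hor$, and by $\widehat A$ that of $f_H\circ\Ret_{\Psi_*}$ on $\Hor_H$. Errors are measured by the gauge-invariant quantities
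\[
e_k=b_{\Phi_*}(\Phi_k)\in\Hor,\qquad E_k=f_h(\Phi_k)-f_h(\Phi_*).
\]
The following assumptions involve a constant $C_0\ge1$ and parameters $0<\lambda\le1$ and $0<t\le\eta/4$.
\begin{itemize}[leftmargin=2.8em,itemsep=0.3em]
\item[\textbf{B1:}] (Slow modes are coarse) The global minimizers of $f_h$ are the points $\Phi_*U$ with $U\in\Un(m)$. There is a nonzero $A$-invariant real subspace $\Slow\subset\Hor_H$ such that the spectrum of $A$ lies in $[\lambda/C_0,\lambda]$ on $\Slow$ and in $[1/C_0,C_0]$ on $\Slow^\perp$.
\item[\textbf{B2:}] (Coarse accuracy) All $m$ singular values of $T$ lie in $[t/C_0,t]$, $\|W_*\|_2\le C_0t$, and $\rank W_*=m$. Moreover, $0\prec\widehat A\preceq C_0I$, and $\|\widehat AK\|\le C_0\lambda\|K\|$ whenever $KS\in\Slow$.
\item[\textbf{B3:}] (Transversality) $\|\skw(K^*W_*)\|\ge t\|K\|/C_0$ whenever $KS\in\Slow$.
\item[\textbf{B4:}] (Localization) If $\Phi^{(j)}\to\Phi_*$ and $Z^{(j)}$ is admissible at $\Phi^{(j)}$, then $Z^{(j)}\to\Psi_*$.
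\end{itemize}
The condition number $\kappa$ of $A$ is of order $1/\lambda$. We write $\Pi_\Slow$ and $\Pi_\Slow^\perp$ for the orthogonal projections of $\Hor$ onto $\Slow$ and $\Slow^\perp$, and set
\[
s_k=\|\Pi_\Slow e_k\|,\qquad\theta=1+\tau/t .
\]
In Sections~\ref{sec:lower} and~\ref{sec:repair}, $c$ and $C$ denote positive constants that depend only on $C_0$, $\eta$, $c_1$, $\alpha_{\min}$ and $\alpha_{\max}$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to the limit $E_k\to0$ for a fixed problem.

By~\eqref{eq:hess}, the Hessian at $\Psi_*$ of the coarse model at $\Phi_*$ is
\begin{equation}\label{eq:Q}
Q(\Psi_*\Omega+K)=(\widehat AK+W_*\Omega)-\Psi_*\skw(K^*W_*).
\end{equation}
It is invertible under \textbf{B2}. Indeed, if both parts vanish, then $\langle K,\widehat AK\rangle=\langle\skw(K^*W_*),\Omega\rangle=0$. This gives $K=0$, then $W_*\Omega=0$, and finally $\Omega=0$. Consequently, $\Psi_*$ is an isolated critical point of this model. For finite $\delta_0$, limits of admissible points are critical points of it, so \textbf{B4} holds automatically when $\delta_0$ is small enough.

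\subsection{Locked coarse corrections}

Let $\bar PV=(I-\Phi_*\Phi_*^*)VS$ be the horizontal part of the prolongation at the solution. The first step is to show that the slow part of a linearized correction is controlled by its remaining part.

\begin{prop}[Locking]\label{prop:lock}
Let \textbf{\textup{B1}}--\textbf{\textup{B3}} hold, let $\tau\le\eta/4$, and let $\theta^2\lambda\le c$ with $c$ small enough. Then $\bar P$ is injective. If $V\in\Tan_{\Psi_*}\M_H$ and $g\in\Hor$ satisfy
\begin{equation}\label{eq:lin}
\|\bar P^*g\|\ge(\eta-t/2)\|g\|,\qquad\|QV+\bar P^*g\|\le(\tau+t/2)\|g\|,
\end{equation}
then $\|\Pi_\Slow\bar PV\|\le C\theta\,\|\Pi_\Slow^\perp\bar PV\|$.
\end{prop}

\begin{proof}
Write $V=\Psi_*\Omega+K$ and $Y=\Psi_*-\Phi_*S$. Then $\bar PV=KS+Y\Omega S$. Here, $KS\in\Hor_H$, the vector $Y\Omega S$ is orthogonal to $\Hor_H$, and $Y^*Y=I-S^2=T^*T$. Since $\frac12I\preceq S\preceq I$, Assumption~\textbf{B2} gives
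\begin{equation}\label{eq:vert}
\frac{t}{2C_0}\|\Omega\|\le\|Y\Omega S\|\le t\|\Omega\|.
\end{equation}
In particular, $\bar P$ is injective. Split $K=K_1+K_2$ with $K_1S=\Pi_\Slow(KS)$. Then $\Pi_\Slow\bar PV=K_1S$, and $z=\Pi_\Slow^\perp\bar PV$ is the orthogonal sum of $K_2S$ and $Y\Omega S$. Therefore
\begin{equation}\label{eq:z}
\|K_2\|+t\|\Omega\|\le C\|z\|.
\end{equation}

By~\eqref{eq:vert}, the vertical part of $\bar P^*g$ has norm at most $t\|g\|$. Taking horizontal parts in~\eqref{eq:lin} and using~\eqref{eq:Q}, \textbf{B2} and~\eqref{eq:z}, we obtain
\[
\tfrac14\eta\|g\|\le(\eta-2t-\tau)\|g\|\le\|\widehat AK+W_*\Omega\|\le C\big(\lambda\|K_1\|+\|z\|\big).
\]
Taking vertical parts gives $\|\skw(K^*W_*)\|\le(\tau+3t/2)\|g\|$. Together with \textbf{B3}, this yields
\[
\frac{t}{C_0}\|K_1\|\le\tfrac32\theta t\|g\|+C_0t\|K_2\| .
\]
Combining the last three displays, we get $\|K_1\|\le C\theta(\lambda\|K_1\|+\|z\|)$. Since $\theta\lambda\le c$, the first term on the right can be absorbed.
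\end{proof}

The Armijo condition limits the motion in $\Slow^\perp$. By Proposition~\ref{prop:lock}, it then also limits the motion in~$\Slow$, whatever step size is tried.

\begin{prop}[One-step estimates]\label{prop:step}
In addition to the assumptions of Proposition~\ref{prop:lock}, let \textbf{\textup{B4}} hold. There are $M=C\theta^2$ and $\nu\in[c,1]$ such that, for sufficiently small $E_k$,
\begin{align}
(s_{k+1}-s_k)^2&\le M(E_k-E_{k+1})&&\text{for every step},\label{eq:one}\\
E_{k+1}&\le(1-\nu)E_k+\nu\lambda s_k^2&&\text{for every gradient step}.\label{eq:two}
\end{align}
\end{prop}

\begin{proof}
Put $\Delta=E_k-E_{k+1}\ge0$ and drop the index $k$. By \textbf{B1} and compactness, $e$ and $e_{k+1}$ tend to zero with $E$. All constructions commute with the action of $\Un(m)$, so we may assume $\Phi=\Ret_{\Phi_*}(e)$. Then $g=Ae+o(\|Ae\|)$ and $E\le\langle e,Ae\rangle$. For $U\in\Tan_\Phi\M_h$, write $\bar U=(I-\Phi_*\Phi_*^*)U$. If $U\to0$, then~\eqref{eq:chart}, \eqref{eq:hess} and smoothness give
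\begin{align}
b_{\Phi_*}(\Ret_\Phi(U))&=e+\bar U+o(\|U\|),\label{eq:exp1}\\
f_h(\Ret_\Phi(U))&=f_h(\Phi)+\langle g,U\rangle+\tfrac12\langle\bar U,A\bar U\rangle+o(\|U\|^2).\label{eq:exp2}
\end{align}

For a gradient step, $\Delta\ge c_1\alpha\|g\|^2$ and $\|e_{k+1}-e\|\le2\alpha\|g\|$. This gives~\eqref{eq:one}, because $\alpha\le\alpha_{\max}$. Furthermore, $E\le\langle e,Ae\rangle\le\lambda s^2+2C_0\|g\|^2$, which gives~\eqref{eq:two} with $\nu=\min\{1,c_1\alpha_{\min}/(2C_0)\}$.

Consider a coarse correction step, and let $V=\Lift_\Psi(Z)$. By \textbf{B4}, $V\to0$. Its orthogonal projection $V_*$ onto $\Tan_{\Psi_*}\M_H$ satisfies $V-V_*=o(\|V\|)$. The gradient of $q\circ\Ret_\Psi$ equals $P^*g=\bar P^*Ae+o(\|g\|)$ at the origin, and hence it equals
\[
\bar P^*Ae+QV_*+o(\|g\|+\|V\|)
\]
at $V$. By~\eqref{eq:adm}, its norm there is at most $(\tau+o(1))\|g\|$. As $Q$ is invertible, $V=O(\|g\|)$. In view of~\eqref{eq:trigger}, the pair $(V_*,Ae)$ therefore satisfies~\eqref{eq:lin} for small $E$. With $z=\Pi_\Slow^\perp\bar PV_*$ and $d=PV$, Proposition~\ref{prop:lock} yields
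\begin{equation}\label{eq:d}
\|d\|=O(\|z\|),\qquad\Pi_\Slow^\perp\bar d=z+o(\|z\|),\qquad\|\Pi_\Slow\bar d\|\le C\theta\|z\|.
\end{equation}

Since $\alpha$ is not assumed bounded, we must check that $\alpha d\to0$. Split $d=\Phi\Omega'+K'$ at $\Phi$. Then $K'=\bar d+o(\|d\|)$, so~\eqref{eq:d} gives $\|\Omega'\|=O(\|K'\|)$. Both $\Phi$ and $\Phi_{k+1}$ approach the orbit of $\Phi_*$, and hence
\[
\alpha K'(I+\alpha\Omega')^{-1}=b_\Phi(\Phi_{k+1})\to0 .
\]
It follows that $\alpha\|K'\|\le o(1)(1+\alpha\|K'\|)$, and so $\alpha d\to0$.

We may now apply~\eqref{eq:exp1} and~\eqref{eq:exp2} to $U=\alpha d$. The first expansion gives $|s_{k+1}-s|\le C\theta\alpha\|z\|$. The second, together with~\eqref{eq:armijo}, \textbf{B1} and~\eqref{eq:d}, gives
\[
\Delta\ge-c_1\langle g,U\rangle
=c_1\Big(\Delta+\tfrac12\langle\bar U,A\bar U\rangle+o(\|U\|^2)\Big)
\ge\frac{c_1}{4C_0}\,\alpha^2\|z\|^2 .
\]
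These two inequalities prove~\eqref{eq:one}.
\end{proof}

\subsection{The inherited rate}

We can now bound the error along the whole sequence of iterates.

\begin{thm}[Lower bound]\label{thm:lower}
There are constants $c,C>0$, depending only on $C_0$, $\eta$, $c_1$, $\alpha_{\min}$ and $\alpha_{\max}$, with the following property. Let \textbf{\textup{B1}}--\textbf{\textup{B4}} hold, and let $\tau\le\eta/4$ and $\theta^2\lambda\le c$. Let $e_0\ne0$ be sufficiently small, depending on the problem, and let
\begin{equation}\label{eq:cone}
\|\Pi_\Slow^\perp e_0\|\le(c/\theta)\,\|\Pi_\Slow e_0\| .
\end{equation}
Then, for every $\mu\ge0$, every run of the method of Section~\ref{ssec:method} satisfies
\begin{equation}\label{eq:lower}
\|e_k\|\ge\tfrac18\exp(-C\theta^2\lambda k)\,\|e_0\|\qquad\text{for all }k\ge0 .
\end{equation}
On the other hand, $\limsup_{k\to\infty}\|e_k\|^{1/k}\le1-c\lambda$.
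\end{thm}

\begin{proof}
The energies decrease, so Proposition~\ref{prop:step} applies to all steps. Let $\varrho_k=E_k/s_k^2$ and $\delta=\nu/16$. By~\eqref{eq:cone}, $\varrho_0\le\lambda+C_0c^2/\theta^2$. Hence $M(\varrho_0+\lambda)$ can be made as small as we wish by the choice of $c$.

We first show that $\varrho_k$ falls to the order of $\lambda$ and stays there. If $M\varrho_k\le\delta^2$, then~\eqref{eq:one} gives $s_{k+1}\ge(1-\delta)s_k$ and thus $\varrho_{k+1}\le(1-\delta)^{-2}\varrho_k\le2\varrho_k$. At least one of two consecutive steps is a gradient step. If also $M\varrho_{k+1}\le\delta^2$, it follows from~\eqref{eq:two} that
\[
\varrho_{k+2}\le\frac{(1-\nu)\varrho_k+\nu\lambda}{(1-\delta)^4}\le(1-\nu/2)\varrho_k+2\nu\lambda .
\]
Choose $c$ such that $M(2\varrho_0+8\lambda)\le\delta^2$. By induction,
\[
s_k>0,\qquad\varrho_k\le a_k+8\lambda,\qquad\text{where }\;a_k=2(1-\nu/2)^{\lfloor k/2\rfloor}\varrho_0 .
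\]

Let $k_0$ be the first index with $a_k\le8\lambda$. For $k<k_0$ we have $\varrho_k\le2a_k$, so that
\[
\sum_{k<k_0}\sqrt{M\varrho_k}\le C\sqrt{M\varrho_0}\le\tfrac12
\]
for small $c$. Since $s_{k+1}\ge(1-\sqrt{M\varrho_k})s_k$, we conclude that $s_k\ge s_0/2$ for $k\le k_0$.

For $k\ge k_0$ we have $E_k\le16\lambda s_k^2$. The Cauchy--Schwarz inequality and~\eqref{eq:one} give
\[
(s_{k+j}-s_k)^2\le jM(E_k-E_{k+j})\le16jM\lambda s_k^2 .
\]
Hence $s_{k+j}\ge s_k/2$ for all $j\le\lfloor1/(64M\lambda)\rfloor$, and this integer is at least $1/(128M\lambda)$. Iterating, we obtain $s_k\ge\frac14\,2^{-128M\lambda k}s_0$ for all $k$. This proves~\eqref{eq:lower}, because $\|e_k\|\ge s_k$ and $\|e_0\|\le2s_0$.

Finally, \textbf{B1} gives $\|\grad f_h(\Phi_k)\|^2\ge c\lambda E_k$ and $E_k\ge c\lambda\|e_k\|^2$. Every gradient step therefore multiplies $E_k$ by at most $1-c\lambda$, and the last assertion follows.
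\end{proof}

A run without coarse corrections is single-level gradient descent. For bounded $\theta$, both methods thus have the convergence factor $1-\Theta(1/\kappa)$, and the exponent in~\eqref{eq:lower} is sharp up to a constant.

\begin{rem}[More levels and preconditioning]
Theorem~\ref{thm:lower} does not depend on how admissible points are computed, so it includes recursive multilevel coarse solvers. Of the gradient direction, the proof uses only $-\langle g,d\rangle\ge c\max(\|g\|^2,\|d\|^2)$. It therefore also covers gradient steps in the $H^1$-metric of~\textup{\cite{EPPSV}}, with constants that depend on the equivalence constants of the two metrics.
\end{rem}

\section{Gauge-invariant coarse model}\label{sec:repair}

To show that the lower bound is caused by the gauge variable and not by the hierarchy, we keep $f_H$ and $r$ and replace the coarse retraction and the vector prolongation by
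\[
\widehat\Ret_\Psi(\Psi\Omega+K)=\Ret_\Psi(K)\exp(\Omega),\qquad
\widehat P(\Psi\Omega+K)=\Phi\Omega+KS_\Phi .
\]
The map $\widehat\Ret$ is a retraction and $\widehat P$ is injective, so this choice stays within the general framework of~\cite{EPPSV}. Since $\widehat P^*g$ is the horizontal part of $P^*g$, the coarse model becomes
\begin{equation}\label{eq:new}
\widehat q(Z)=f_H(Z)-\big\langle W,Z(\Psi^*Z)^{-1}\big\rangle,
\end{equation}
where $W$ is the horizontal part of $w$. This function is gauge invariant. At $Z=\widehat\Ret_\Psi(\Psi\Omega+K)$ it equals $F(K)-\langle W,K\rangle$, which is~\eqref{eq:lagr} without the multiplier term.

If $\widehat A\succ0$ and $\Phi$ is close to the orbit of $\Phi_*$, the implicit function theorem provides a unique local minimizer $K$ near $0$. The \emph{gauge-invariant method} is the two-level method with $\widehat P$ in~\eqref{eq:trigger} and with the correction $d=KS_\Phi$. Let $\Pi$ be the orthogonal projection of $\Hor$ onto $\Hor_H$ and $A_H=\Pi A|_{\Hor_H}$. We compare the linearized correction with the Galerkin correction by means of
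\[
\widehat\Gal g=\big(\widehat A^{-1}((\Pi g)S)\big)S,\qquad
\Gal=A_H^{-1}\Pi,\qquad
\zeta=\|A(\widehat\Gal-\Gal)\|_2 .
\]

\begin{thm}[Uniform rate]\label{thm:upper}
Let \textbf{\textup{B1}} and \textbf{\textup{B2}} hold, and let $\eta\le9/10$, $\mu=0$ and $c_1<1/2$. There are $c,C>0$ and $\vartheta\in(0,1)$, depending only on $C_0$ and $c_1$, with the following property. If $\zeta\le c$ and $e_0$ is sufficiently small, then the gauge-invariant method with step size $1/C_0$ for gradient steps and step size $1$ for coarse corrections satisfies~\eqref{eq:armijo}, and
\[
\|\grad f_h(\Phi_k)\|\le C\vartheta^k\|\grad f_h(\Phi_0)\|,\qquad
\|e_k\|\le C\lambda^{-1}\vartheta^k\|e_0\| .
\]
\end{thm}

\begin{proof}
Up to $O(\|e\|^2)$, a gradient step maps $e$ to $(I-A/C_0)e$, and a coarse correction maps $e$ to $(I-\widehat\Gal A)e$. Since $A\preceq C_0I$ and $c_1<1/2$, gradient steps satisfy~\eqref{eq:armijo} by~\eqref{eq:exp2}. On $\Hor_H$, the operator $\widehat\Gal$ is symmetric positive definite and $\|A_H\widehat\Gal-I\|_2\le\zeta$. Hence $\langle\widehat\Gal g,A\widehat\Gal g\rangle\le(1+\zeta)\langle g,\widehat\Gal g\rangle$ for $g\in\Hor$. At a coarse correction, $\|\Pi Ae\|\ge\eta\|Ae\|/2$ by~\eqref{eq:trigger}, so the remainder terms are negligible, and~\eqref{eq:armijo} holds if $\zeta<1-2c_1$.

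For $e\in\Hor$, put $e'=\Pi_\Slow^\perp e$ and define the norm
\[
|e|_*^2=\|A\Pi_\Slow e\|^2+\langle e',Ae'\rangle,\qquad C_0^{-1}\|Ae\|^2\le|e|_*^2\le C_0\|Ae\|^2 .
\]
The map $I-A/C_0$ does not increase the first term and multiplies the second by at most $1-C_0^{-2}$. We divide the iteration into gradient steps at which~\eqref{eq:trigger} fails and pairs consisting of a coarse correction and the following gradient step.

If~\eqref{eq:trigger} fails, then
\[
\sqrt{1-t^2}\,\|\Pi_\Slow Ae\|\le\|(\Pi Ae)S\|\le(\eta+o(1))\|Ae\| .
\]
As $t\le1/4$, this gives $\|A\Pi_\Slow e\|\le0.95\|Ae\|$. The second term of $|e|_*^2$ is then at least a fixed fraction of the whole, and the linearized step contracts $|\cdot|_*$ by a fixed factor.

For a pair, note that $I-\Gal A$ is an $A$-orthogonal projection. It annihilates $\Slow\subset\Hor_H$, and its range lies in $\Slow^\perp$. Hence it removes the first term of $|e|_*^2$ and does not increase the second. The following gradient step then contracts $|\cdot|_*$ by a fixed factor. Replacing $\Gal$ by $\widehat\Gal$ changes the result by at most $C\zeta|e|_*$, which preserves the contraction for small $\zeta$.

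The nonlinear remainders are $o(|e|_*)$, and a single coarse correction at most doubles $|e|_*$. By induction, the iterates stay close to the orbit of $\Phi_*$ and $|e_k|_*\le C\vartheta^k|e_0|_*$. Both estimates follow from $\|\grad f_h(\Phi_k)\|=(1+o(1))\|Ae_k\|$ and \textbf{B1}.
\end{proof}

\section{Applications}\label{sec:appl}

We now construct Kohn--Sham models to which Theorems~\ref{thm:lower} and~\ref{thm:upper} both apply. Throughout this section, we fix $\eta\le9/10$, $c_1<1/2$, $\mu=0$, and the bounds $\alpha_{\min}\le\alpha_{\max}$.

The orbitals are antiperiodic functions of $\xi\in[0,2\pi]$, which corresponds to one $k$-point on the boundary of the Brillouin zone. A level of even dimension $n$ is spanned by the plane waves $\exp(\pm\iu(j-\frac12)\xi)$ with $1\le j\le n/2$. We use the real orthonormal basis of sines and cosines. The density is $\rho_\Phi=\sum_i|\Phi_i|^2$, where $\Phi_i$ is the $i$-th column, and the Hartree energy with coupling constant $\varkappa>0$ is the quadratic form
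\[
\Har(\rho)=\varkappa\sum_{j\ge1}\frac{a_j^2+b_j^2}{j^2},\qquad
2\pi\rho=a_0+\sum_{j\ge1}(a_j\cos j\xi+b_j\sin j\xi).
\]
We write $\Har(\cdot,\cdot)$ for the associated bilinear form. Let $\Ham$ be a real symmetric matrix with eigenvalues $\epsilon_1\le\epsilon_2\le\dots$, and let $\Phi_*=(\varphi_1,\dots,\varphi_m)$ consist of real eigenvectors for the lowest $m$ of them. We take
\begin{equation}\label{eq:KS}
f_h(\Phi)=\trace(\Phi^*\Ham\Phi)+\Har(\rho_\Phi-\rho_{\Phi_*}),\qquad f_H=f_h|_{\M_H}.
\end{equation}
Up to a constant, this is a Kohn--Sham energy without exchange-correlation term. The cross term $-2\Har(\rho_\Phi,\rho_{\Phi_*})$ is a local external potential, and the difference between $\Ham$ and the kinetic energy operator is a nonlocal pseudopotential.

In both examples, the gap is $\gamma=\epsilon_{m+1}-\epsilon_m\in(0,1/2]$, and all other differences $\epsilon_a-\epsilon_i$ with $i\le m<a$ are at least $1/2$. The real unit eigenvector $u$ for $\epsilon_{m+1}$ lies in the coarse space. Since $\Har\ge0$, the minimizers of $f_h$ form the orbit of $\Phi_*$. With $\Lambda=\diag(\epsilon_1,\dots,\epsilon_m)$,
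\begin{equation}\label{eq:A}
\langle K,AK\rangle=2\langle K,\Ham K-K\Lambda\rangle+2\Har\Big(2\sum_i\varphi_i\re K_i\Big),\qquad K\in\Hor .
\end{equation}
Thus $A$ preserves real and imaginary parts. Let $K_u=(0,\dots,0,u)$. Then $A=2\gamma$ on $\Slow=\R\,\iu K_u$, and $A\succeq I$ on the imaginary vectors orthogonal to $\Slow$. For real $K=xK_u+K'$ with $K'\perp K_u$, we have $\|K'\|^2\le\langle K,AK\rangle$. Since $\Har^{1/2}$ is a seminorm, $x^2\Har(\varphi_mu)$ is also bounded by a multiple of $\langle K,AK\rangle$. Consequently, for fixed dimensions and $\varkappa$, Assumption~\textbf{B1} holds with $\lambda=2\gamma$ and a uniform $C_0$ whenever $\Ham$ is bounded and $\Har(\varphi_mu)$ is bounded away from zero.

\subsection{One orbital and a fixed tolerance}\label{ssec:ex1}

Let $m=1$, $n_H=2$, $n_h=4$ and $\varkappa=1/4$. These data arise from the three-dimensional cell of size $2\pi\times\sqrt2\times\sqrt2$ with the $k$-point $(\frac12,0,0)$ and the cutoff energies $1$ and $2$. The basis is
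\[
(u_1,u_2,u_3,u_4)=\pi^{-1/2}\big(\cos\tfrac\xi2,\ \sin\tfrac\xi2,\ \cos\tfrac{3\xi}2,\ \sin\tfrac{3\xi}2\big).
\]
For $0<t\le1/4$, put $p=\sqrt{1-t^2}$, $\beta=t\sqrt{1-2t^2}$ and
\[
\varphi_1=p\,u_1+\frac{t^2}{p}\,u_3+\frac{\beta}{p}\,u_4,\qquad
\Ham=I-\varphi_1\varphi_1^*-(1-\gamma)u_2u_2^* .
\]
Then $\|\varphi_1\|=1$, $\Psi_*=u_1$, $S=p$, $\|T\|=t$ and $u=u_2$. Up to a multiple of the identity, the pseudopotential is $u_1u_1^*-\varphi_1\varphi_1^*+\gamma u_2u_2^*$, whose norm is at most $t+\gamma$.

\begin{thm}[Separation for a fixed tolerance]\label{thm:ex1}
Let $0\le\tau\le\eta/4$ and $\delta_0=\infty$. There is $t_0>0$ such that, for every fixed $t\in(0,t_0]$ and all sufficiently small $\gamma$, this model satisfies the assumptions of Theorems~\ref{thm:lower} and~\ref{thm:upper} with $\lambda=2\gamma$ and an absolute constant $C_0$.

Consequently, let $e_0\neq0$ be sufficiently small and satisfy~\eqref{eq:cone}, and let $0<\varepsilon\le1/16$. To reach $\|e_k\|\le\varepsilon\|e_0\|$, the method of Section~\ref{ssec:method} needs at least $c\,\theta^{-2}\gamma^{-1}\log(1/\varepsilon)$ iterations, whereas the gauge-invariant method needs at most $C\log(1/(\gamma\varepsilon))$. The numbers $c$, $C$ and $\theta$ do not depend on $\gamma$.
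\end{thm}

\begin{proof}
The product formulas for sines and cosines give
\[
2\pi\varphi_1u_2=p\sin\xi+\frac{t^2}{p}(\sin2\xi-\sin\xi)+\frac{\beta}{p}(\cos\xi-\cos2\xi).
\]
Hence $\Har(2\varphi_1u_2)=1-7t^2/4$. This proves \textbf{B1}, and~\eqref{eq:A} shows that $A_H=2\diag(1+\gamma-7t^2/4,\gamma)$ in the basis $(u_2,\iu u_2)$ of $\Hor_H$.

We next compute the coarse objective. Let $\psi=\Ret_{u_1}((x+\iu y)u_2)$ and
\[
\sigma=\frac{x^2+y^2}{1+x^2+y^2},\qquad X=\frac{x}{1+x^2+y^2}.
\]
Then $\psi^*\Ham\psi=t^2+(\gamma-t^2)\sigma$. The density $\rho_\psi$ has $(a_1,b_1)=(1-2\sigma,2X)$ and no higher frequencies, while $\rho_{\Phi_*}$ has $(a_1,b_1)=(1+t^2,2\beta)$. Therefore
\begin{equation}\label{eq:F}
F(x,y)=f_H(\psi)=\gamma\sigma+\sigma^2+(X-\beta)^2+\mathrm{const}.
\end{equation}
It follows that $W_*=-2\beta u_2$ and $\widehat A=2\diag(1+\gamma,\gamma)$. Since $t\le2\beta\le2t$, Assumptions \textbf{B2} and \textbf{B3} hold for $t\le\eta/4$. Furthermore, $\widehat\Gal=p^2\widehat A^{-1}\Pi$. Thus $A(\widehat\Gal-\Gal)$ maps $\iu u_2$ to $-t^2\iu u_2$ and $u_2$ to a vector of norm at most $Ct^2$. So $\zeta\le Ct^2$ uniformly in $\gamma$, and we choose $t_0\le\eta/4$ small enough for Theorem~\ref{thm:upper}.

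It remains to prove \textbf{B4} for $\delta_0=\infty$. For $m=1$, we have $\|\Drm\Ret_\Psi(V)\|_2\le(1+\|V\|^2)^{-1/2}$. Differentiating $(f_H-q)(\Ret_\Psi(V))=\langle w,V\rangle$ gives, at $Z=\Ret_\Psi(V)$,
\[
\|w\|\le(1+\|V\|^2)^{-1/2}\big(\|\grad f_H(Z)\|+\|\grad q(Z)\|\big).
\]
As $w\to W_*\ne0$, the liftings of admissible points stay bounded for $\Phi\to\Phi_*$. Each of their limit points corresponds to a critical point of the model $q_*$ at $\Phi_*$ with value at most $q_*(\Psi_*)$. We show that $\Psi_*$ is the only such point.

With $\Omega=\iu\omega$, formula~\eqref{eq:lagr} reads $q_*=F(x,y)+2\beta x-2\beta\omega y$. Stationarity in $\omega$ gives $y=0$. Since $F$ is even in $y$, stationarity in $y$ then gives $\omega=0$. For $y=0$ we have $\sigma^2+X^2=\sigma$, so that by~\eqref{eq:F}
\[
q_*-q_*(\Psi_*)=\frac{x^2(1+\gamma+2\beta x)}{1+x^2},\qquad
\partial_xq_*=\frac{2x\,(1+\gamma+3\beta x+\beta x^3)}{(1+x^2)^2}.
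\]
At a critical point with $x\ne0$, we have $\beta x=-(1+\gamma)/(3+x^2)$. The first expression then equals $(1+\gamma)x^2/(3+x^2)>0$. This proves \textbf{B4}. Finally, $\theta$ is fixed, so $\theta^2\lambda\le c$ for small $\gamma$.
\end{proof}

\subsection{Many orbitals and large bases}

The effect is not restricted to one orbital or to a small coarse level.

\begin{thm}[Separation in all dimensions]\label{thm:ex2}
Let $m\ge1$ and $\varkappa>0$, and let $n_H\ge2m$ and $n_h\ge n_H+m$ be even. There are constants $C_0$ and $c>0$ and a family of models~\eqref{eq:KS}, indexed by $0<\gamma\le c$ and $0<t\le c\gamma$, that satisfy the assumptions of Theorems~\ref{thm:lower} and~\ref{thm:upper} with $\lambda=2\gamma$, for every $\tau\le t$ and sufficiently small $\delta_0$. The iteration bounds of Theorem~\ref{thm:ex1} hold for these models with $\theta\le2$. The constants may depend on the dimensions and on $\varkappa$, but not on $\gamma$ or $t$.
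\end{thm}

\begin{proof}
With $J=n_H/2$, let
\[
\psi_m=\frac{\cos(J-\frac12)\xi}{\sqrt\pi},\qquad
u=\frac{\sin(J-\frac32)\xi}{\sqrt\pi},\qquad
\chi_m=\pm\frac{\sin(J+\frac12)\xi}{\sqrt\pi}.
\]
Extend these functions to a real orthonormal system $\psi_1,\dots,\psi_m,v_1,\dots,v_m$ in the coarse space, with $v_m=u$, and a real orthonormal system $\chi_1,\dots,\chi_m$ in its orthogonal complement. The products $\psi_m\chi_m$ and $\psi_mu$ have exactly one Fourier mode in common, namely $\sin\xi$, so $\Har(\psi_m\chi_m,\psi_mu)\ne0$. Hence we can choose the sign of $\chi_m$ such that
\[
\Har(\rho_1,\psi_mu)\ne0,\qquad\rho_1=\sum_i\psi_i\chi_i .
\]
Put $p=\sqrt{1-t^2}$, $\varphi_i=p\psi_i+t\chi_i$ and $\omega_i=p\chi_i-t\psi_i$. For a number $a\in(0,1/2)$ fixed below, define
\[
\Ham=I-2\sum_{i<m}\varphi_i\varphi_i^*-\varphi_m\varphi_m^*-(1-\gamma)uu^*+a\sum_{i<m}(v_i\omega_i^*+\omega_iv_i^*).
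\]
The eigenvalues of $\Ham$ are $-1$ for $\varphi_1,\dots,\varphi_{m-1}$, $0$ for $\varphi_m$ and $\gamma$ for $u$, and all others lie in $[1/2,3/2]$. As $\Har(\psi_mu)>0$, Assumption~\textbf{B1} holds for small $t$. Moreover, $\Psi_*=(\psi_1,\dots,\psi_m)$, $S=pI$, and all singular values of $T$ equal $t$.

All data depend smoothly on $(t,\gamma)$, including $t=0$ and $\gamma=0$, and the space $\Hor_H$ is fixed. At $t=0$ we have $\Psi_*=\Phi_*$, and therefore $W_*=0$ and $\widehat A=A_H$. Thus $W_*=O(t)$ and $\widehat A-A_H=O(t)$ as $t\to0$, uniformly in $\gamma$. From $\psi_i=p\varphi_i-t\omega_i$ and $\rho_{\Psi_*}-\rho_{\Phi_*}=-2t\rho_1+O(t^2)$, we obtain for the columns of the real matrix $W_*$
\[
v_j^*(W_*)_i=-2t\,\Theta_{ji}+O(t^2),\qquad
\Theta_{ji}=a\,\delta_{ij}(1-\delta_{im})+4\Har(\rho_1,v_j\psi_i).
\]
The determinant of $\Theta$ is a polynomial in $a$ of degree $m-1$ with leading coefficient $\Theta_{mm}\ne0$. We fix $a$ outside its roots. Then $\rank W_*=m$ for small $t$. The last diagonal entry of $\skw((\iu K_u)^*W_*)$ has modulus $2t|\Theta_{mm}|+O(t^2)$, which proves \textbf{B3}.

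For small $\gamma$, the lowest eigenvalue of $A_H$ is $2\gamma$. If $t\le c\gamma$ with $c$ small enough, then $\widehat A\succeq\gamma I$ and $\|\widehat AK\|\le3\gamma\|K\|$ on $\Slow$. This completes \textbf{B2}, and \textbf{B4} follows for small $\delta_0$. Finally, $\|AA_H^{-1}\|_2\le C_0^2$ by \textbf{B1}, and
\[
A(\widehat\Gal-\Gal)=AA_H^{-1}\,(p^2A_H-\widehat A)\,\widehat A^{-1}\Pi .
\]
Hence $\zeta\le Ct/\gamma$, which is small enough after decreasing $c$.
\end{proof}

\subsection{Discussion}\mbox{}

\textit{Inherited rate.} On the models above, the question of~\cite[Sect.~6.4]{EPPSV} has both answers for $\mu=0$. The polar model~\eqref{eq:model} with residual-based stopping inherits the single-level rate up to a constant in the exponent, and the model~\eqref{eq:new} does not. The two methods share the objectives and the point restriction, and both forbid consecutive corrections. So these features alone do not decide the rate.

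\textit{Coarse accuracy.} The truncation error $t$ in Theorem~\ref{thm:ex1} can be arbitrarily small, and for exact coarse solves the constants in the lower bound do not depend on it. A larger tolerance weakens the bound by the factor $(1+\tau/t)^{-2}$. We do not claim that this factor is optimal for $\tau\gg t$.

\textit{Scope.} Theorem~\ref{thm:saddle} holds for every gauge-invariant energy. The rate results are local, on neighborhoods that depend on the problem, and the examples use designed pseudopotentials and complex initial errors. They are compatible with the speed-ups measured for gallium arsenide in~\cite{EPPSV}. The lower bound does not cover coarse solvers that are stopped after a fixed number of steps without a residual test, nor the regularized model of~\cite{PRS}.

\section{Conclusion}\label{sec:concl}

For gauge-invariant energies, the polar coarse model with a nonzero correction term is a saddle-point problem. When it is solved to a small relative residual and the gradient step sizes are bounded, the convergence theorem of~\cite{EPPSV} cannot be improved to a worst-case rate of better order than that of gradient descent, even if the coarse level contains all slow modes. On our examples, the gauge-invariant model lowers the local iteration count from order $\kappa\log(1/\varepsilon)$ or more to order $\log(\kappa/\varepsilon)$. It remains open whether the same separation occurs for purely local potentials, and whether a fixed number of inner iterations on the polar model can give a uniform rate.

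\end{document}
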